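\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fl}{fl}

\title{The Cost of Satisfying the Equation:\\ Finite Expressions with Small or Zero Residual\\ for High-Dimensional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
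When each exact real operation costs one unit, finite expressions approximate the solutions of several high-dimensional partial differential equations at polynomial cost. We study what it costs, in the same model, to satisfy the equation as well. For fixed $m\geq1$ and $p<\infty$, one expression with $O(d^m)$ operations, taken from an elementary dictionary that contains a triangular wave, is dense in $W^{m,p}((0,1)^d)$ as its constants vary. The order $d^m$ cannot be improved over any dictionary of piecewise smooth operations of bounded arity. For the heat equation with bounded Lipschitz data, making both the error and the residual arbitrarily small costs $\Theta(d^2)$ operations in the worst case. Requiring the residual to vanish brings back the curse of dimensionality for all these dictionaries, under a mild growth bound on the approximant. For large $d$, the worst-case cost of $L^2$ error $\e$ at a fixed time is then $d^{\Theta(\log(1/\e))}$ for $e^{-\sqrt d}\leq\e\leq\e_0$, and space--time error $d^{-4}$ can require $2^d/d^{O(1)}$ operations for a datum of cost $O(d)$. We also give an explicit datum of cost $O(d)$ whose solution is a finite expression of minimal cost $2^d$, up to polynomial factors. The lower bounds are unconditional and place no restriction on depth or on the real constants.

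\noindent\textbf{Keywords.} finite expressions, curse of dimensionality, residual minimization, Sobolev approximation, superexpressive activations, lower bounds.
\end{abstract}

\section{Introduction}

Grid-based methods for a partial differential equation (PDE) in $d$ variables need a number of unknowns that is exponential in $d$. Much recent work therefore looks for representations of the solution whose size is polynomial in $d$ and in the reciprocal accuracy $\e^{-1}$. Neural networks are known to provide them for Black--Scholes equations \cite{GHJW} and for semilinear heat equations \cite{HJKN}, among others.

The \emph{finite expression method} of Liang and Yang \cite{LiangYang} searches instead for a formula built from a fixed dictionary of operations. Liu and Yang \cite{LiuYang} recently proved that formulas of polynomial evaluation cost approximate solutions of semilinear heat, Kolmogorov, Black--Scholes and half-space Laplace equations. Their estimates concern the values of the solution. The method itself asks for more. It selects a formula by minimizing a functional of the equation, usually the least-squares residual, and one of its main attractions is that the formula may turn out to be an exact solution. A small $L^p$ error gives no information on either point.

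This leads to the question studied here: how many operations does a finite expression need if it must satisfy the equation, approximately or exactly? The closest upper bound is due to Li, Yang and Zhang \cite{LYZ}. Building on the superexpressive networks of \cite{Yarotsky,SYZ}, they approximate in Sobolev norms at a size independent of the accuracy. Their widths contain the factor $4^d$, and they ask whether the exponential dependence can be removed. Lower bounds face a different obstacle. With a sine in the dictionary, one real constant can store a table of any length. Arguments by VC dimension then give nothing, and entropy arguments apply only if one charges for bits, as in \cite{MaoXu}.

We show that a small residual is cheap and that a zero residual is not. Our lower bounds hold for every dictionary of piecewise smooth operations of bounded arity, with arbitrary real constants. This class includes both dictionaries of \cite{LiuYang}, networks with any piecewise smooth activation, and Kolmogorov--Arnold networks with arbitrary smooth or spline edge functions.

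Theorem~\ref{thm:upper} gives one expression of cost $O(d^m)$, over the dictionary $\calD_\sigma$ of \cite{LiuYang}, that is dense in $W^{m,p}((0,1)^d)$ for $p<\infty$. It attains the infimum of every loss that is continuous on this space, including least-squares losses of fully nonlinear equations of order $m$ with linear growth. In the $C^m$ norm the cost is $O(d^{m+1})$, which answers the question in \cite{LYZ}. For smooth families of solutions that are computable in elementary time, the expression can be written down in polynomial time with rational constants. Theorem~\ref{thm:lower} shows that $d^m$ is optimal, and that for the heat equation with bounded Lipschitz data a small error together with a small residual costs $\Theta(d^2)$ in the worst case.

Theorem~\ref{thm:zero} concerns expressions that solve the heat equation exactly, for some initial value bounded by $\exp(d^A+\norm{x})$ with $A$ fixed. With the error measured at a fixed time, as in \cite[Theorem~4.1]{LiuYang}, their worst-case cost is $d^{\Theta(\log(1/\e))}$ for large $d$ and $e^{-\sqrt d}\leq\e\leq\e_0$. So that theorem becomes false, already for zero reaction term, if its approximants are required to be such solutions. With the error measured in space and time, the cost is exponential in $d$ at accuracy $d^{-4}$. Theorem~\ref{thm:exact} gives an explicit datum of cost $O(d)$ whose solution is a finite expression, but only one of exponential cost.

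The upper bound glues local Taylor polynomials on shifted grids, as in \cite{LYZ}. We shift along the diagonal, as Kolmogorov did \cite{Kolmogorov}, and observe that a number of grids independent of $d$ suffices when $p<\infty$. The reason is that $k$ grids miss only a set of codimension $k$, which $W^{m,p}$ does not see when $k$ is large. The lower bounds start from the fact that the Taylor coefficients of a short expression depend polynomially on few parameters, however much information its constants hold. The equation then makes this local fact global: the Taylor polynomial of a solution at one point determines the solution accurately on the whole cube. Warren's theorem \cite{Warren} now limits the number of essentially different short solutions.

Counting Taylor coefficients of superpositions goes back to Hilbert \cite{Hilbert} and Ostrowski \cite{Ostrowski}, and related differential constraints on smooth networks are derived in \cite{FKF}. Beloshapka \cite{Beloshapka} characterizes the constant-coefficient systems whose holomorphic solutions are all finite superpositions of functions of fewer variables. In the remaining cases he shows that sums of exponential solutions have arbitrarily large complexity. Theorem~\ref{thm:exact} is also akin to the transcendence degree bounds of algebraic complexity theory \cite[Chapter~5]{BCS}. What we add to these ideas are lower bounds at a stated positive accuracy, matching upper bounds, and an exponential gap between the cost of a datum and the cost of its solution.

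As in \cite{LiuYang}, cost means the number of exact real operations in one evaluation. The expressions of Theorem~\ref{thm:upper} need very high precision and are not proposed as numerical methods. For the lower bounds, the generosity of the model makes the statements stronger.

Section~\ref{sec:conv} fixes the model, and Section~\ref{sec:jets} describes the jets of finite expressions. Sections~\ref{sec:small}, \ref{sec:zero} and~\ref{sec:exact} treat small residual, zero residual and exact representation.

\section{Conventions}\label{sec:conv}

An \emph{operation} of arity $k$ is a function $\psi\colon D\to\RR$, $D\subseteq\RR^k$, that is piecewise smooth in the following weak sense. There are countably many $C^\infty$ functions $\psi_j$ on open subsets of $\RR^k$, called branches, such that for each $y\in D$ some $\psi_j$ is defined at $y$ and satisfies $\psi_j(y)=\psi(y)$. For $q\geq2$, let $\calA_q$ be the set of \emph{all} operations of arity at most $q$. The dictionaries of \cite{LiuYang} are
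\[
\calD_0\coloneqq\{+,-,\times,/,\max\{0,\cdot\},\sin,2^{(\cdot)}\}
\quad\text{and}\quad
\calD_\sigma\coloneqq\calD_0\cup\{\sigma\},
\]
where $\sigma(y)\coloneqq\dist(y,2\ZZ)$ for $y\geq0$ and $\sigma(y)\coloneqq y/(1-y)$ for $y<0$ is the activation of \cite{SYZ}. Thus $\calD_0\subset\calD_\sigma\subset\calA_2$.

A \emph{finite expression} $\Phi$ over a dictionary $\calD$ is a finite sequence of gates. Each gate applies an operation from $\calD$ to input coordinates, real constants or values of earlier gates, and the last gate is the output. Every gate must be defined on the domain under consideration. The number of gates is $\Cost(\Phi)\geq1$. Absolute values, minima, maxima and the projection $P_{[a,b]}$ onto an interval have bounded cost over $\calD_0$.

We write $I_d\coloneqq(0,1)^d$ and use $\norm{\cdot}$ for the Euclidean norm. The $W^{m,p}$ norm is the sum of the $L^p$ norms of all derivatives of order at most $m$. The \emph{jet} of order $r$ of $v$ at $x$ is $j^r_xv\coloneqq(\partial^\alpha v(x)/\alpha!)_{|\alpha|\leq r}$.

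Fix $T>0$, and set $Q_d\coloneqq(0,T)\times I_d$ and $\calH\coloneqq\partial_t-\Delta_x$. Let $\calG_d$ be the set of $1$-Lipschitz functions $g\colon\RR^d\to[-1,1]$. For $g\in\calG_d$, the bounded solution of $\calH u=0$ with initial value $g$ is
\[
u_g(t,x)\coloneqq e^{t\Delta}g(x)=\EE\big[g(x+\sqrt{2t}Z)\big],
\]
where $Z$ is a standard Gaussian vector. In particular $|u_g(t,x)-g(x)|\leq\sqrt{2td}$. These problems satisfy the hypotheses of \cite[Theorem~4.1]{LiuYang} with constants independent of $d$. The positive constants $c$ and $C$ may change between occurrences and never depend on $d$ or $\e$.

We use Warren's theorem \cite{Warren} in the following form; see \cite{GJ}.

\begin{lemma}\label{lem:warren}
A list of $K$ real polynomials of degree at most $D\geq1$ in $P$ variables takes at most $(8eDK)^P$ sign vectors in $\{-1,0,1\}^K$.
\end{lemma}

\section{Jets of finite expressions}\label{sec:jets}

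All our lower bounds rest on the following lemma. The maps it provides do not depend on the operations or constants of the expression.

\begin{lemma}\label{lem:jets}
Let $n,r,s\in\NN$, $q\geq2$ and $P\coloneqq s\binom{q+r}{q}$. There is a family of at most $(n+s)^{qs}$ polynomial maps $J=(J_\alpha)_{|\alpha|\leq r}$ on $\RR^P$, of degree at most $rs$, with the following property. If $U\subseteq\RR^n$ is open and $\Phi\in W^{r,1}_{\mathrm{loc}}(U)$ is an expression over $\calA_q$ of cost at most $s$, then for almost every $x\in U$ the jet $j^r_x\Phi$ lies in the range of one of these maps. If $\Phi$ is over $\calD_\sigma$, almost all its jets lie in a semialgebraic set of dimension at most $2s$ that depends only on $n,r,s$.
\end{lemma}

\begin{proof}
Absorb the constants into the operations, add dummy arguments, and append identity gates. We may then assume that there are exactly $s$ gates, each with $q$ arguments, and that every argument is an input or an earlier gate. There are at most $(n+s)^{qs}$ such wirings.

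Fix the wiring and choose one branch for each gate. This gives a smooth function $\Phi_b$ on an open set. There are countably many choices $b$, and the sets $E_b\coloneqq\{\Phi=\Phi_b\}$ cover $U$. The gradient of a Sobolev function vanishes almost everywhere on its zero set \cite[Lemma~7.7]{GT}. Applying this $r$ times gives $j^r_x\Phi=j^r_x\Phi_b$ for almost every $x\in E_b$.

At such a point, let $\theta_{i,\nu}$, $|\nu|\leq r$, be the Taylor coefficients of the branch of gate $i$ at the values of its arguments. They form a vector $\theta\in\RR^P$. Replace $x$ by $x+\xi$. Modulo terms of order above $r$ in $\xi$, the increment of gate $i$ is
\[
\delta_i=\sum_{1\leq|\nu|\leq r}\theta_{i,\nu}\,\delta_{i,1}^{\nu_1}\cdots\delta_{i,q}^{\nu_q},
\]
where each $\delta_{i,l}$ is a coordinate of $\xi$ or an earlier increment, as prescribed by the wiring. By induction on $i$, the coefficients of order $j\geq1$ in $\delta_i$ are polynomials in $\theta$ of degree at most $1+(i-1)j\leq ij$. The value of the output is $\theta_{s,0}$. This defines $J$.

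For a gate from $\calD_\sigma$, the block $(\theta_{i,\nu})_\nu$ is given by one of finitely many rational functions of at most two numbers. These are the two arguments for an arithmetic operation, $(\sin y,\cos y)$ for the sine, $2^y$ for the exponential, the value and slope for an affine branch, and $y$ for the branch $y/(1-y)$. Hence $\theta$ lies in a fixed semialgebraic set of dimension at most $2s$. Polynomial maps and finite unions do not increase dimension.
\end{proof}

\section{Expressions with small residual}\label{sec:small}

Let $m\in\NN$ and $p\in[1,\infty]$. If $p<\infty$, set $X_d\coloneqq W^{m,p}(I_d)$ and $m_*\coloneqq m$. If $p=\infty$, set $X_d\coloneqq C^m([0,1]^d)$ and $m_*\coloneqq m+1$. We call $\Phi$ an \emph{$\e$-approximant} of $u$ if $\Phi\in C^m([0,1]^d)$ and $\norm{u-\Phi}_{W^{m,p}(I_d)}\leq\e$. \emph{Elementary time} means time bounded by a tower of exponentials of fixed height in the input length.

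\begin{theorem}\label{thm:upper}
There is $C$, depending only on $m$ and $p$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $d$ there is one expression over $\calD_\sigma$, of cost at most $Cd^{m_*}$, whose constants can be chosen to give an $\e$-approximant of $u$ for any $u\in X_d$ and any $\e>0$.
\item Let $u\in C^{m+1}([0,1]^d)$ have all derivatives of order at most $m+1$ bounded by $B\geq1$, and let $\e\in(0,1]$. Then $u$ has an $\e$-approximant over $\calD_0$ of cost at most $Cd^{m_*-m}\big(d^m+d\log(2dB/\e)\big)$.
\item Let $(u_w)$ be a family indexed by binary words $w$, where $u_w$ is as in (ii) with $B=2^{|w|}$ and with a dimension $d(w)\leq|w|$ computable in polynomial time. Suppose that one algorithm evaluates the derivatives of $u_w$ of order at most $m$, at rational points and to prescribed precision, in elementary time. Then a Turing machine, given $w$ and $\ell$, writes down in time polynomial in $|w|+\ell$ a $2^{-\ell}$-approximant of $u_w$ over $\calD_\sigma$. It has rational constants and cost at most $C'd(w)^{m_*}$, where $C'$ depends only on $m$, $p$ and the family.
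\end{enumerate}
\end{theorem}

By (i), a continuous functional on $X_d$ has the same infimum over the $C^m$ instances of this one expression as over all of $X_d$. For $p<\infty$, an example is the loss
\[
\norm{F\big(\cdot,(\partial^\alpha v)_{|\alpha|\leq m}\big)}_{L^p(I_d)}+\norm{v-g}_{L^p(\partial I_d)},
\]
where $F$ is continuous with at most linear growth. Its infimum is zero whenever the boundary value problem has a solution in $W^{m,p}(I_d)$. If there is a solution in $C^m([0,1]^d)$, the case $p=\infty$ applies to every continuous $F$.

\begin{theorem}\label{thm:lower}
Let $q\geq2$. There are $c,d_0>0$, depending only on $m,q,T$, such that for $d\geq d_0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a polynomial $u$ of degree $m$ with coefficients in $[0,1]$ such that every expression $\Phi\in W^{m,1}(I_d)$ over $\calA_q$ with $\norm{u-\Phi}_{W^{m,1}(I_d)}<1/(2d)$ has cost at least $cd^m$.
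\item There is $g\in\calG_d$ such that every expression $\Phi\in W^{2,2}_{\mathrm{loc}}(Q_d)$ over $\calA_q$ satisfying
\begin{equation}\label{eq:loss}
\norm{u_g-\Phi}_{L^2(Q_d)}+\norm{\calH\Phi}_{L^2(Q_d)}\leq\e
\end{equation}
with $\e=cd^{-6}$ has cost at least $cd^2$. Conversely, for all $g\in\calG_d$ and $\e>0$, some $C^2$ expression over $\calD_\sigma$ of cost at most $Cd^2$ satisfies \eqref{eq:loss}, where $C$ is universal.
\end{enumerate}
\end{theorem}

\subsection{Integer parts and tables}

For $\eta\in(0,1]$, put $\varsigma_\eta(y)\coloneqq(\sigma(y+\eta)-\sigma(y))/\eta$ and
\[
\fl_\eta(y)\coloneqq y-\frac{1-\varsigma_\eta(y)}2-\varsigma_\eta(y)\sigma(y).
\]
Part (ii) of the next lemma is the familiar extraction of digits by a periodic function; compare \cite{YZ}.

\begin{lemma}\label{lem:table}
(i) If $a\geq0$ is an integer and $a\leq y\leq a+1-\eta$, then $\fl_\eta(y)=a$.

(ii) Given $B,\delta>0$ and $w_0,\ldots,w_L\in[-B,B]$, there are constants $\omega,\lambda$ such that $|B\sin(\omega2^{\lambda\iota})-w_\iota|\leq\delta$ for $\iota=0,\ldots,L$.
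\end{lemma}

\begin{proof}
In (i), $\varsigma_\eta(y)=(-1)^a$. Moreover $\sigma(y)=y-a$ if $a$ is even, and $\sigma(y)=a+1-y$ if $a$ is odd. Substitution gives the claim.

For (ii), choose $\vartheta_\iota\in[0,1)$ with $B\sin(2\pi\vartheta_\iota)=w_\iota$, and $\lambda\in\NN$ with $2\pi B2^{-\lambda}\leq\delta$. Let the binary digits of $\omega/(2\pi)\in[0,1)$ be the first $\lambda$ digits of $\vartheta_0,\ldots,\vartheta_L$ in turn. Then the fractional part of $2^{\lambda\iota}\omega/(2\pi)$ is within $2^{-\lambda}$ of $\vartheta_\iota$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $u$ and $B$ be as in (ii). Set $k\coloneqq\lceil p(m+1)^2\rceil$ if $p<\infty$ and $k\coloneqq d+1$ if $p=\infty$. Let $\eta<1/(4k)$ be a power of two, and set $h\coloneqq\eta^{m+1}$ and $N\coloneqq1/h$.

\medskip\noindent{\it Step 1. Grids and cutoffs.}
Fix a $C^m$ function $\chi\colon\RR\to[0,1]$ that is $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$ and polynomial in between. Put $\gamma(y)\coloneqq\chi(\dist(y,\ZZ)/\eta-1)$, and note that $\dist(y,\ZZ)=\sigma(2y)/2$ for $y\geq0$. The function $\gamma$ is $C^m$, vanishes within distance $\eta$ of $\ZZ$, equals $1$ beyond distance $2\eta$, and satisfies $|\gamma^{(l)}|\leq C\eta^{-l}$ for $l\leq m$. For $x\in[0,1]^d$ and $0\leq j<k$, define
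\[
y_{ij}\coloneqq Nx_i+\frac jk,\qquad
\beta_j\coloneqq\prod_{i=1}^d\gamma(y_{ij}),\qquad
\psi_j\coloneqq\beta_j\prod_{l<j}(1-\beta_l),\qquad
\Pi\coloneqq\prod_{j<k}(1-\beta_j).
\]
Then $\Pi+\sum_j\psi_j=1$, and the Leibniz rule gives
\begin{equation}\label{eq:cutoff}
|\partial^\nu\psi_j|+|\partial^\nu\Pi|\leq Ck^m(\eta h)^{-|\nu|}\qquad\text{for }|\nu|\leq m.
\end{equation}
If $x$ is in the support of $\Pi$, then for each $j$ there is an $i$ with $\dist(y_{ij},\ZZ)\leq2\eta$. Since $4\eta<1/k$, different $j$ require different $i$. Each such condition confines $x_i$ to a set of measure $4\eta$. The support of $\Pi$ therefore has measure at most $(4d\eta)^k$, and it is empty if $k>d$.

\medskip\noindent{\it Step 2. The expression.}
For $a\in\RR^d$, set $\iota(a)\coloneqq\sum_ia_i(N+1)^{i-1}$. This map is injective on $\{0,\ldots,N\}^d$. By Lemma~\ref{lem:table}(ii), for each $|\alpha|\leq m$ there is an everywhere defined expression $t_\alpha$ of bounded cost such that
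\begin{equation}\label{eq:table}
\big|t_\alpha(\iota(a))-\partial^\alpha u(a/N)/\alpha!\big|\leq h^{m+1}\qquad\text{for }a\in\{0,\ldots,N\}^d.
\end{equation}
With $a^j(x)\coloneqq(\fl_\eta(y_{ij}))_{i\leq d}$, define
\[
T_j(x)\coloneqq\sum_{|\alpha|\leq m}t_\alpha\big(\iota(a^j(x))\big)\big(x-a^j(x)/N\big)^\alpha,
\qquad
\Phi\coloneqq\sum_{j<k}\psi_jT_j.
\]
Each monomial takes one multiplication, so $\Cost(\Phi)\leq Ckd^m\leq Cd^{m_*}$. Only the constants of $\Phi$ depend on $u$ and $\eta$.

The support of $\psi_j$ keeps a positive distance from the faces $\{y_{ij}\in\ZZ\}$ of the $j$th grid. On this support, Lemma~\ref{lem:table}(i) gives $a^j_i=\lfloor y_{ij}\rfloor\in\{0,\ldots,N\}$, and $|x_i-a^j_i/N|\leq h$. We may thus replace $T_j$ by one polynomial on each cell of the $j$th grid without changing $\Phi$. In particular $\Phi\in C^m([0,1]^d)$.

\medskip\noindent{\it Step 3. The error.}
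We have $u-\Phi=\Pi u+\sum_j\psi_j(u-T_j)$. Let $|\nu|\leq m$. On each cell, Taylor's theorem and \eqref{eq:table} give $|\partial^\nu(u-T_j)|\leq CBd^{m+1}h^{m+1-|\nu|}$. Together with \eqref{eq:cutoff}, this yields
\[
\Big|\partial^\nu\sum_j\psi_j(u-T_j)\Big|\leq CB(kd)^{m+1}h\eta^{-m}=CB(kd)^{m+1}\eta .
\]
If $p=\infty$, then $\Pi=0$. Otherwise $k/p\geq(m+1)^2$ and $(\eta h)^{-m}=\eta^{-m(m+2)}$, so
\[
\norm{\partial^\nu(\Pi u)}_{L^p(I_d)}\leq CB(\eta h)^{-m}(4d\eta)^{k/p}\leq CBd^{k/p}\eta .
\]
Summing over $\nu$ gives $\norm{u-\Phi}_{W^{m,p}(I_d)}\leq(2d)^CB\eta$. For $\e\leq1$ we can therefore make $\Phi$ an $\e$-approximant with $\log N\leq C\log(2dB/\e)$. Polynomials are dense in $X_d$, so (i) follows.

\medskip\noindent{\it Step 4. Removing $\sigma$.}
The expression uses $\sigma$ at most $Ckd$ times, always at arguments in $[0,4N]$. There $\sigma$ is obtained by applying the folds $y\mapsto2^l-|y-2^l|$ for $l=\log_2(2N),\ldots,1,0$ in turn. Each use of $\sigma$ thus costs $O(\log N)$ operations from $\calD_0$, which proves (ii).

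\medskip\noindent{\it Step 5. Explicit constants.}
In the setting of (iii), encode $w$ and $\alpha$ by integers $\bar w$ and $\bar\alpha$ of polynomial length. By assumption and rounding, there is a function $G\colon\NN_0^4\to\NN_0$, computable in elementary time, such that
\[
t_\alpha(\iota)\coloneqq h^{m+1}G(\bar w,\bar\alpha,N,\iota)-B
\]
satisfies \eqref{eq:table}. Such a function is Kalm\'ar elementary. By a theorem of Mazzanti \cite{Mazzanti} (see also \cite{Marchenkov}), every Kalm\'ar elementary function is a finite composition of integer constants and the functions $a+b$, $ab$, $\max\{0,a-b\}$, $2^a$ and $\lfloor a/b\rfloor$, where $\lfloor a/0\rfloor\coloneqq0$. With $b'\coloneqq\max\{1,b\}$, Lemma~\ref{lem:table}(i) gives
\[
\lfloor a/b\rfloor=\min\{1,b\}\,\fl_{1/b'}(a/b')\qquad\text{for }a,b\in\NN_0,
\]
and the right-hand side is defined for all real $a,b$. Hence $G$ is the restriction of one fixed, everywhere defined expression over $\calD_\sigma$. Use these $t_\alpha$ in Step~2, with a $\chi$ that has rational coefficients. All constants are then explicit rationals of length polynomial in $|w|+\ell$, and the expression can be written down in polynomial time.
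\end{proof}

The question in \cite{LYZ} concerns networks whose only nonlinearity is $\sigma$, and the construction applies to them. As in \cite{SYZ}, the identities $\sigma(y+2)=|y|$ for $|y|\leq1$, $\sigma(1-y)=1/y-1$ for $y\geq1$, and $1/y-1/(y+1)=1/(y^2+y)$ give absolute values and products on compact sets, and reciprocals on compact subsets of $(0,\infty)$, with a bounded number of neurons. The table may be replaced by $2B\sigma(\omega/(\pi+|\iota|))-B$, by Kronecker's theorem and the rational independence of the numbers $1/(\pi+\iota)$. So $O(d^2)$ neurons suffice to approximate every $C^1$ function arbitrarily well in $W^{1,\infty}(I_d)$. Without skip connections, the width and depth are still polynomial in $d$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Let $K\coloneqq\binom dm$, and let $S$ range over the $m$-element subsets of $\{1,\ldots,d\}$, identified with multi-indices. For $a\in\{1/d,2/d,\ldots,1\}^K$, put $u_a\coloneqq\sum_Sa_Sx^S$. Suppose that every $u_a$ has an approximant $\Phi$ as in the statement, of cost at most $s\leq K$. On a set of positive measure, $|\partial^S\Phi-a_S|<1/(2d)$ for all $S$. By Lemma~\ref{lem:jets} with $r=m$, there are $J$ and $\theta$ with $|J_S(\theta)-a_S|<1/(2d)$ for all $S$. Thus $a$ is determined by the signs of the polynomials $J_S(\theta)-(l+\frac12)/d$, $1\leq l<d$. Lemma~\ref{lem:warren} gives
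\[
d^K\leq(d+s)^{qs}(8emsKd)^{s\binom{q+m}q}\leq d^{Cs}.
\]
Hence $s\geq K/C\geq cd^m$.

(ii) Let $a$ be as above with $m=2$, and put $g_a\coloneqq d^{-2}\sum_{i<j}a_{ij}\sin x_i\sin x_j$. Then $g_a\in\calG_d$ and $u_{g_a}=e^{-2t}g_a$. Suppose that $\Phi$ satisfies \eqref{eq:loss}, and let $w\coloneqq\Phi-u_{g_a}$.

The set $Q'\coloneqq[T/3,2T/3]\times[1/(4d),1-1/(4d)]^d$ has measure at least $T/6$. Choose a product cutoff $\zeta\in C_c^\infty(Q_d)$ with values in $[0,1]$, equal to $1$ on $Q'$, such that $|\partial_t\zeta|+\norm{\nabla\zeta}^2+|\Delta\zeta|\leq Cd^3$. Integration by parts gives
\[
\int\zeta^2\norm{\nabla w}^2=\int\zeta^2w\,\calH w+\int\zeta\,\partial_t\zeta\,w^2-2\int\zeta w\,\nabla\zeta\cdot\nabla w,
\]
so $\norm{\zeta\nabla w}_{L^2}\leq Cd^{3/2}\e$. Since $\calH(\zeta^2w)=\zeta^2\calH w+w\calH(\zeta^2)-4\zeta\nabla\zeta\cdot\nabla w$, Plancherel's theorem yields
\[
\norm{D_x^2w}_{L^2(Q')}\leq\norm{D_x^2(\zeta^2w)}_{L^2}\leq\norm{\calH(\zeta^2w)}_{L^2}\leq Cd^3\e,
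\]
with the Frobenius norm on Hessians. Put $\rho_i\coloneqq e^t/\cos x_i\leq e^T/\cos1$. On a set of positive measure we obtain
\[
|d^2\rho_i\rho_j\,\partial_i\partial_j\Phi-a_{ij}|\leq Cd^5\e<\frac1{2d}\qquad\text{for all }i<j,
\]
provided that $\e=cd^{-6}$ with $c$ small. Repeat the count from (i) with the polynomials $d^2\rho_i\rho_jJ_{\{i,j\}}(\theta)$, treating $\rho_1,\ldots,\rho_d$ as further variables. If every $g_a$ admits cost at most $s\leq K$, this gives $d^K\leq d^{C(s+d)}$. Hence $s\geq cd^2$ for large $d$.

For the converse, $u_g(\cdot+t_0,\cdot)$ is smooth on $\overline{Q_d}$, solves the heat equation, and tends uniformly to $u_g$ as $t_0\downarrow0$. After rescaling time, apply Theorem~\ref{thm:upper}(i) to it in $d+1$ variables with $m=p=2$.
\end{proof}

\section{Expressions with zero residual}\label{sec:zero}

We now require the equation to hold exactly and allow an error only in the initial value, as in Trefftz methods. Fix $A\geq1$ and $q\geq2$. A \emph{closed-form solution} is a function $\Phi(t,\cdot)=e^{t\Delta}\phi$, where $\phi$ is measurable and
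\begin{equation}\label{eq:growth}
|\phi(x)|\leq\exp\big(d^A+\norm x\big)\qquad\text{for }x\in\RR^d,
\end{equation}
that is given on $(0,T]\times I_d$ by an expression over $\calA_q$ in the variables $(t,x)$. For large $d$, \eqref{eq:growth} is much weaker than the polynomial growth assumed in \cite{LiuYang}. Constants in this section depend only on $T$, $A$ and $q$.

\begin{theorem}\label{thm:zero}
There are $c,C,d_0,\e_0>0$ such that for $d\geq d_0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is $g\in\calG_d$, itself an expression over $\calD_0$ of cost at most $Cd$, such that every closed-form solution $\Phi$ with $\norm{u_g-\Phi}_{L^2(Q_d)}\leq d^{-4}$ has $\Cost(\Phi)\geq2^d/d^C$.
\item Let $e^{-\sqrt d}\leq\e\leq\e_0$. There is $g\in\calG_d$ such that every closed-form solution $\Phi$ with
\begin{equation}\label{eq:final}
\norm{u_g(T,\cdot)-\Phi(T,\cdot)}_{L^2(I_d)}\leq\e
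\end{equation}
has $\Cost(\Phi)\geq d^{c\log(1/\e)}$. Conversely, for every $g\in\calG_d$, some closed-form solution that uses only $+$ and $\times$ satisfies \eqref{eq:final} with $\Cost(\Phi)\leq d^{C\log(1/\e)}$.
\end{enumerate}
\end{theorem}

\subsection{Counting closed-form solutions}

\begin{lemma}\label{lem:taylor}
For $d\geq2$ there is an integer $r\leq d^C$ with the following property. If $\phi$ satisfies \eqref{eq:growth} and $d^{-4}\leq t\leq T$, then the Taylor polynomial of degree $r$ of $v\coloneqq e^{t\Delta}\phi$ at any point $a\in I_d$ differs from $v$ by at most $e^{-d}$ on $I_d$.
\end{lemma}

\begin{proof}
The heat kernel extends $v$ to an entire function. Using $\norm Z\leq\sum_i|Z_i|$, we find for $x,y\in\RR^d$ that
\[
|v(x+iy)|\leq e^{\norm y^2/(4t)}\,\EE|\phi(x+\sqrt{2t}Z)|\leq\exp\Big(\frac{\norm y^2}{4t}+d^A+\norm x\Big)(2e^t)^d .
\]
For $a,x\in I_d$, the function $z\mapsto v(a+z(x-a))$ is therefore bounded on the disc $|z|\leq2$ by $M\coloneqq\exp(d^5+d^A+3\sqrt d+(T+1)d)$. By Cauchy's estimates, its Taylor remainder of order $r$ at $z=1$ is at most $M2^{-r}$. Take $r\coloneqq\lceil\log_2(Me^d)\rceil$.
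\end{proof}

\begin{lemma}\label{lem:count}
Let $d\geq2$, $K\leq2^d$ and $\delta\geq e^{-d}$. Let $e_1,\ldots,e_K$ be orthonormal in $L^2(I_d)$, and set $p_b\coloneqq K^{-1/2}\sum_jb_je_j$ for $b\in\{-1,1\}^K$. Suppose that functions $f_b$ satisfy $\norm{f_b}_{L^2(I_d)}\leq1$ and $\langle f_b,p_b\rangle\geq4\delta$ for all $b$. Then there is a $b$ such that every closed-form solution $\Phi$ with $\norm{\Phi(t,\cdot)-f_b}_{L^2(I_d)}\leq\delta$ for some $t\in[d^{-4},T]$ has cost at least $\delta^2K/d^C$.
\end{lemma}

\begin{proof}
The hypotheses force $\delta\leq1/4$. Suppose that every $b$ admits such a $\Phi$ of cost at most $s$. It suffices to show that $s\geq\delta^2K/d^C$, and we may assume $s\leq K$.

Let $r$ be as in Lemma~\ref{lem:taylor}. The slice $\Phi(t,\cdot)$ is a smooth expression of cost at most $s$. By Lemma~\ref{lem:jets}, its Taylor polynomial at some $a\in I_d$ has the form
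\[
R(x)=\sum_{|\alpha|\leq r}J_\alpha(\theta)(x-a)^\alpha,\qquad\theta\in\RR^P,\quad P\leq s(r+1)^q .
\]
Lemma~\ref{lem:taylor} gives $\norm{R-f_b}_{L^2}\leq2\delta$. The vector $y\coloneqq(\langle R,e_j\rangle)_{j\leq K}$ thus satisfies $\norm y\leq3/2$ and $y\cdot b\geq2\delta\sqrt K$. Round each coordinate of $y$ down to a multiple of $h\coloneqq\delta/\sqrt K$. The resulting vector $\widetilde y$ satisfies
\begin{equation}\label{eq:rounded}
\norm{\widetilde y}\leq2\quad\text{and}\quad\widetilde y\cdot b\geq\delta\sqrt K .
\end{equation}
By Hoeffding's inequality, a fixed vector $\widetilde y$ satisfies \eqref{eq:rounded} for at most a fraction $\exp(-\delta^2K/8)$ of all $b$. So at least $\exp(\delta^2K/8)$ different vectors $\widetilde y$ occur.

On the other hand, for fixed $J$ each $y_j$ is a polynomial in $(\theta,a)$ of degree at most $r(s+1)$. The vector $\widetilde y$ is determined by the signs of $y_j-lh$ for $j\leq K$ and integers $|l|\leq2/h$. There are at most $5K/h\leq e^{Cd}$ of these polynomials. Lemmas~\ref{lem:warren} and~\ref{lem:jets} now give
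\[
\frac{\delta^2K}8\leq qs\log(d+s)+(P+d)\log\big(8er(s+1)e^{Cd}\big).
\]
Since $s\leq2^d$ and $r\leq d^C$, the right-hand side is at most $sd^C$.
\end{proof}

\subsection{Polynomial approximation at a fixed time}

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $L_\alpha(x)\coloneqq\prod_iL_{\alpha_i}(x_i)$.

\begin{lemma}\label{lem:legendre}
There is $\rho>1$, depending only on $T$, such that $\sum_\alpha\rho^{2|\alpha|}\langle u_g(T,\cdot),L_\alpha\rangle^2\leq1$ for all $d$ and all $g\in\calG_d$.
\end{lemma}

\begin{proof}
First let $d=1$. Let $\mu$ be the law of $Y+\sqrt{2T}Z$, where $Y$ is uniform on $[0,1]$ and independent of $Z$. The operator $Hf(y)\coloneqq\EE f(y+\sqrt{2T}Z)$ is a contraction from $L^2(\mu)$ to $L^2([0,1])$ that preserves constants and means. The density of $\mu$ at $w$ is at least $c\exp(-(|w|+1)^2/(4T))$. By the Cauchy--Schwarz inequality, $Hf$ is therefore entire and bounded by $C\norm f_{L^2(\mu)}$ on the disc $|z|\leq3$. Since $L_j$ is orthogonal to polynomials of degree below $j$, Taylor expansion gives
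\[
|\langle Hf,L_j\rangle|\leq C3^{-j}\norm f_{L^2(\mu)} .
\]
In particular $H$ is compact, so its norm $\vartheta$ on functions of mean zero is attained. Equality in Jensen's inequality would force $f$ to be constant, and hence $\vartheta<1$. For $f$ of mean zero and $\rho>1$ close to $1$, it follows that
\[
\sum_j\rho^{2j}\langle Hf,L_j\rangle^2\leq\Big(\vartheta^2+C\sum_j(\rho^{2j}-1)9^{-j}\Big)\norm f^2_{L^2(\mu)}\leq\norm f_{L^2(\mu)}^2 .
\]
Constants contribute only to the term $j=0$, and functions of mean zero only to the terms $j\geq1$. So $f\mapsto(\rho^j\langle Hf,L_j\rangle)_j$ is a contraction from $L^2(\mu)$ to $\ell^2$. Its $d$-fold tensor power is again a contraction, and we apply it to $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}

\begin{proof}
{\it Step 1. Proof of (i).}
The hyperplanes $x_i=1/2$ cut $I_d$ into $K\coloneqq2^d$ open cells. Let $\eta\coloneqq1/(8d)$ and
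\[
G(x)\coloneqq\max\Big\{0,\ \min_i\min\big\{x_i,1-x_i,|x_i-\tfrac12|\big\}-\eta\Big\}.
\]
For $b\in\{-1,1\}^K$, let $g_b$ equal $b_jG$ on the $j$th cell and $0$ elsewhere. Since $G$ is $1$-Lipschitz and vanishes outside the cells, $g_b\in\calG_d$. Where $G>0$, the cell containing $x$ is identified by the integer $\sum_i2^{i-1}P_{[0,1]}((x_i-\frac12)/\eta)$. Lemma~\ref{lem:table}(ii), with values $2b_j$ and $\delta=1$, followed by $P_{[-1,1]}$, recovers $b_j$ from this integer. Hence $g_b$ has cost at most $Cd$ over $\calD_0$.

Let $e_j$ be $2^{d/2}$ times the indicator of the $j$th cell. Then
\[
\langle g_b,p_b\rangle=\int_{I_d}G=\int_\eta^{1/4}(1-4y)^d\,\mathrm dy=\frac{(1-4\eta)^{d+1}}{4(d+1)}\geq\frac1{32d}.
\]
If $\norm{u_{g_b}-\Phi}_{L^2(Q_d)}\leq d^{-4}$, there is $t\in[d^{-4},2d^{-4}]$ with $\norm{u_{g_b}(t,\cdot)-\Phi(t,\cdot)}_{L^2(I_d)}\leq d^{-2}$. For this $t$ and large $d$,
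\[
\norm{\Phi(t,\cdot)-g_b}_{L^2(I_d)}\leq d^{-2}+\sqrt{2td}\leq\frac1{128d}.
\]
Lemma~\ref{lem:count} with $f_b=g_b$ and $\delta=1/(128d)$ proves (i).

\medskip\noindent{\it Step 2. The lower bound in (ii).}
Let $\kappa\coloneqq e^{-4\pi^2(T+1)}/3$, and let $k$ be the largest integer with $\kappa^k\geq4\e$. If $\e_0$ is small, then $c\log(1/\e)\leq k\leq\sqrt d$. As the orthonormal system, take the functions $\prod_{i\in S}\sqrt2\cos(2\pi x_i)$ with $|S|=k$. Their number is $K=\binom dk\geq d^{k/2}$.

The variables $\sqrt2\cos(2\pi x_i)$ are independent and symmetric, with variance $1$ and fourth moment $3/2$. Bonami's lemma \cite[Section~9.1]{ODonnell} therefore gives $\norm{p_b}_{L^4}^4\leq9^k\norm{p_b}_{L^2}^4=9^k$. By H\"older's inequality, $\norm{p_b}_{L^1}\geq\norm{p_b}_{L^4}^{-2}\geq3^{-k}$.

Regard $p_b$ as a periodic function on $\RR^d$ and set $g_b\coloneqq e^\Delta\sgn p_b$. Differentiating the heat kernel shows that $\norm{\nabla g_b}\leq\pi^{-1/2}$, so $g_b\in\calG_d$. The heat semigroup is self-adjoint on the torus, and $\Delta p_b=-4\pi^2kp_b$. Thus $f_b\coloneqq u_{g_b}(T,\cdot)$ satisfies
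\[
\langle f_b,p_b\rangle=e^{-4\pi^2k(T+1)}\norm{p_b}_{L^1}\geq\kappa^k\geq4\e .
\]
Lemma~\ref{lem:count} with $\delta=\e$ gives the lower bound $\e^2d^{k/2-C}$. Choose $\e_0$ so small that $k/4\geq C$, and $d_0$ so large that $\e^2\geq d^{-k/8}$. The bound is then at least $d^{k/8}\geq d^{c\log(1/\e)}$.

\medskip\noindent{\it Step 3. The upper bound in (ii).}
Now let $k\coloneqq\lceil\log(1/\e)/\log\rho\rceil\leq C\sqrt d$. Let $R$ be the Legendre expansion of $u_g(T,\cdot)$ truncated at total degree $k$. By Lemma~\ref{lem:legendre}, its $L^2$ error is at most $\rho^{-k}\leq\e$. Put
\[
\Phi(t,\cdot)\coloneqq\sum_{j\leq k}\frac{(t-T)^j}{j!}\Delta^jR .
\]
This polynomial solves the heat equation and equals $R$ at time $T$. It has degree at most $k$ in $(t,x)$, so its cost is at most $3(d+2)^k\leq d^{C\log(1/\e)}$.

It remains to check \eqref{eq:growth} for $\phi=\Phi(0,\cdot)$. The absolute values of the coefficients of $L_j$ sum to at most $C^j$, so those of $R$ sum to at most $(Cd)^k$. On polynomials of degree at most $k$, the operator $\Delta$ multiplies this sum by at most $k^2$. Every monomial of degree at most $k$ is bounded by $k!\,e^{\norm x}$. Hence
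\[
|\phi(x)|\leq(Cd)^k(1+Tk^2)^kk!\,e^{\norm x}\leq\exp\big(C\sqrt d\log d+\norm x\big),
\]
which implies \eqref{eq:growth} for large $d$.
\end{proof}

\section{Exact representation}\label{sec:exact}

The hard data of Theorem~\ref{thm:zero} are found by counting. We now give an explicit datum with simple constants. Let $d\geq3$ and $n\coloneqq d-2$, and write points of $\RR^d$ as $(x_1,\ldots,x_n,z)$ with $z\in\RR^2$. With $\lambda_i\coloneqq4^{-i}$, set
\begin{equation}\label{eq:datum}
g(x,z)\coloneqq\prod_{i=1}^n\frac{1+e^{-\lambda_i\norm z^2}\sin x_i}2 .
\end{equation}
This is an expression over $\calD_0$ of cost $O(d)$. Its factors $f_i$ take values in $[0,1]$ and satisfy $(\partial_{x_i}f_i)^2\leq f_i(1-f_i)$ and $\norm{\nabla_zf_i}\leq2^{-i-1}$. It follows that $\norm{\nabla_xg}^2\leq g(1-g)\leq1/4$ and $\norm{\nabla_zg}\leq1/2$, so $g\in\calG_d$.

Call a dictionary \emph{tame} if it is finite and its operations are definable in an o-minimal expansion of the real field. An example is $\calD_0$ with the sine restricted to a bounded interval \cite{vdDM}.

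\begin{theorem}\label{thm:exact}
Let $g$ be given by \eqref{eq:datum}, and let $U$ be a nonempty open box with compact closure in $(0,\infty)\times\RR^d$.
\begin{enumerate}[label=(\roman*)]
\item The solution $u_g$ is an expression over $\calD_0$ of cost at most $C2^d$, where $C$ is universal.
\item Every expression over $\calA_q$ that equals $u_g$ on $U$ has cost at least $(2^{d-2}-1)/(2d)^q$. If it is over $\calD_\sigma$, its cost is at least $2^{d-3}$.
\item The same lower bounds hold for $s$ if $u_g$ is the limit in $L^1(U)$ of such expressions of cost at most $s$, provided that either all of them are smooth solutions of the heat equation in $U$, or all of them are over one tame dictionary.
\end{enumerate}
\end{theorem}

Some proviso is needed in (iii), since by Theorem~\ref{thm:upper} the function $u_g$ is an $L^1(U)$ limit of expressions over $\calD_\sigma$ of cost $O(d)$.

\subsection{Algebraic independence and tame limits}

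For $S\subseteq\{1,\ldots,n\}$, put $\lambda_S\coloneqq\sum_{i\in S}\lambda_i$. Expanding the product in \eqref{eq:datum} gives
\begin{equation}\label{eq:expansion}
u_g=2^{-n}\sum_Su_S,\qquad
u_S\coloneqq\frac1{1+4\lambda_St}\exp\Big(-\frac{\lambda_S\norm z^2}{1+4\lambda_St}\Big)\prod_{i\in S}e^{-t}\sin x_i .
\end{equation}

\begin{lemma}\label{lem:independent}
No nonzero real polynomial in the $2^n-1$ functions $u_S$, $S\neq\emptyset$, vanishes on $U$.
\end{lemma}

\begin{proof}
By analyticity, such a relation would hold for all $t>0$ and all $(x,z)$. Take $x_i=\pi/2$ for all $i$ and a transcendental $t>0$. The $\lambda_S$ are distinct positive rationals, so the rational functions $\lambda_S/(1+4\lambda_St)$ have distinct poles. Their values at our $t$ are therefore linearly independent over $\QQ$. Distinct monomials in the $u_S$ thus become nonzero multiples of functions $e^{-\gamma\norm z^2}$ with distinct $\gamma$, and these are linearly independent.
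\end{proof}

\begin{lemma}\label{lem:tame}
Let $v_l$ be expressions of bounded cost over a tame dictionary that converge in measure on $U$ to a function $v$ that is smooth near $\overline U$. Then for each $r$, every $v_l$ is $C^r$ on an open subset of $U$ of full measure, and $\partial^\alpha v_l\to\partial^\alpha v$ in measure for $|\alpha|\leq r$.
\end{lemma}

\begin{proof}
With their constants as parameters, the $v_l$ belong to one definable family. The first claim is $C^r$ cell decomposition \cite[Chapter~7]{vdD}. The partial derivatives of a definable family, extended by zero where they do not exist, again form a definable family. By induction it therefore suffices to treat one derivative $\partial_i$ of a sequence from a definable family.

By the monotonicity theorem and uniform finiteness \cite[Chapter~3]{vdD}, there is $N$, independent of $l$, with the following property. Every segment in $U$ in direction $i$ is cut by at most $N$ points into intervals on which $v_l$ is $C^1$ with monotone derivative. Outside a set of measure $O((N+1)h)$, the value of $\partial_iv_l$ then lies between the backward and forward difference quotients of $v_l$ with step $h$. For fixed $h$, these quotients converge in measure to those of $v$. Let $l\to\infty$ and then $h\to0$.
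\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
By \eqref{eq:expansion}, $u_g$ is a multilinear polynomial in the $n$ quantities $e^{-t}\sin x_i$. Each of its $2^n$ coefficients has bounded cost, which proves (i).

Part (ii) is the case of a constant sequence in (iii), so let $\Phi_l\to u_g$ be as in (iii). The differential operators
\[
A_S\coloneqq2^n\prod_{i\in S}(-\partial_{x_i}^2)\prod_{i\notin S}(1+\partial_{x_i}^2)
\]
have order $r\coloneqq2n$ and satisfy $A_Su_g=u_S$. For $S\neq\emptyset$ we have $A_S\Phi_l\to u_S$ in measure. This follows from interior estimates in the case of solutions, and from Lemma~\ref{lem:tame} in the tame case.

The vector $(A_S\Phi_l)_{S\neq\emptyset}$ is a fixed linear function of the jet of order $r$ of $\Phi_l$. Apply Lemma~\ref{lem:jets} on the open set where $\Phi_l$ is $C^r$. Almost everywhere, this vector lies in a semialgebraic set $V\subseteq\RR^{2^n-1}$ that does not depend on $l$. Moreover $\dim V\leq s\binom{q+r}q\leq s(2d)^q$ in general, and $\dim V\leq2s$ over $\calD_\sigma$.

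If $\dim V<2^n-1$, a nonzero polynomial vanishes on $V$. Passing to a subsequence that converges almost everywhere, we find that it vanishes at $(u_S)_{S\neq\emptyset}$ almost everywhere in $U$, and hence on all of $U$. This contradicts Lemma~\ref{lem:independent}. So $\dim V\geq2^{d-2}-1$, and both bounds follow, the second because $s$ is an integer.
\end{proof}

\section{Conclusion}

In the unit-cost model, whether finite expressions escape the curse of dimensionality depends on the sense in which they must satisfy the equation. For the heat equation with bounded Lipschitz data and the dictionary $\calD_\sigma$, an arbitrarily small $L^2$ error costs $O(d)$ operations, and adding an arbitrarily small residual raises the worst-case cost to $\Theta(d^2)$. With zero residual and the growth bound \eqref{eq:growth}, no bound polynomial in $d$ and $\e^{-1}$ holds, and no piecewise smooth operations of bounded arity restore one.

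Several questions remain open. For $p=\infty$, our Sobolev bounds differ by a factor $d$. Our lower bounds for zero residual are proved only for the heat equation. Finally, we do not know whether Theorem~\ref{thm:exact}(iii) holds for arbitrary approximants over $\calD_0$ with unrestricted sine.

\end{document}
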